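# Sequential Estimation under Degenerate Fisher Information — Efficiency and Minimax Exponents for Tame Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameter of an unknown environment may depend on unknown curves only through a thin set whose position is also unknown. The crossing point in the lob-pass problem is the simplest example. The Fisher information of designs fixed in advance then degenerates. We give an asymptotic theory for the case where trial points can be chosen freely and sequentially. Outcomes are binary, with a $\beta$-Hölder success probability in $d$ variables. The derivative of the parameter is assumed to be a bounded measure, carried by a set of dimension $p$ which moves in a controlled way. Its derivatives up to order $s\ge2$ satisfy tame estimates with loss $r\in(0,\beta)$. If
$$\beta-r>\frac p2\max\Big\{\frac12,\ \frac1{s-1},\ \frac r\beta\Big\},$$
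a bounded number of sessions attains the local minimax variance, which is the squared weighted total variation of the derivative. Otherwise we determine the minimax rate for the worst parameter in the class, up to logarithmic factors. Neither the threshold nor the exponent depends on $d$. For a nondegenerate zero of a vector field with $\beta>1$, we also determine the minimax exponent for each number of sessions.

*Index Terms*—sequential design, degenerate Fisher information, semiparametric efficiency, minimax rate, lob-pass problem.

## I Introduction

A learner in a stochastic environment usually needs only a few features of it, and the trials which reveal those features may form a very small set. In the lob-pass problem [1], the feature is the state at which two success curves cross. Hiraoka and Amari [2] observed that, for nonparametric curves, its score is absorbed by the nuisance scores at every state other than the unknown crossing point. They concluded that the usual asymptotic theory is unavailable and that no $\sqrt t$-consistent estimator exists, where $t$ is the number of trials. Similar degeneracy is known in econometrics as identification on a thin set [3][4]. It also occurs for the endpoint of an orbit of an unknown vector field and for the volume bounded by an unknown level surface.

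The impossibility holds when the trial points are fixed in advance. It can fail when they are chosen sequentially. Stochastic approximation [5][6] and two-stage sampling [7] estimate a zero at the rate $t^{-1/2}$, and two stages can do so for a maximum value [8]. These methods are built for a single informative point. They leave open when sequential design repairs degenerate information in general, and what then replaces the information bound.

The general theories address other situations. Efficient designs are known for linear and smooth regression functionals [9][10] and for sequential treatment assignment [11]. Sharp smoothness thresholds are known for classes of functionals in Gaussian models without a choice of design [12][13]. To our knowledge, no such theory covers derivatives which are mutually singular measures moving with the unknown function.

The present paper gives one for functionals satisfying tame estimates of the kind used in Nash–Moser theory [14]. Above an explicit threshold, the learner does asymptotically as well as one who is told the best design. Below it, we find the exact worst-case exponent. Both depend on the dimension $p$ of the informative set and not on the ambient dimension $d$. The ambient dimension affects the number of sessions instead. For the zero of a $\beta$-Hölder vector field with $\beta>1$, about $\log d/\log\beta$ sessions are necessary and sufficient to reach the exponent $1/2$ when $d$ is large.

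We treat the statistical part of the problem in [2]. Trial points are free, and only estimation error is charged. The slow motion of the opponent's state is not modeled. The smoothness is known, and computation is unrestricted.

## II Statement of the problem

Let $X$ be a finite disjoint union of copies of $[0,1]^d$, one for each unknown curve. At trial $i$ the player chooses $x_i\in X$ and observes $z_i\in\{0,1\}$, which equals $1$ with conditional probability $f(x_i)$. Choices may depend on the past and may be randomized. A *session* is a group of trials whose number and positions are decided before any of its outcomes is seen.

Write $\|\cdot\|_0$ for the supremum norm and $\|\cdot\|_q$ for the Hölder norm of order $q$, which is the $C^q$ norm for integer $q$. Fix $0<r<\beta$, put $\gamma=\beta-r$, and let
$$U=\{g\in C^r:\|g-f_0\|_r<\rho\},\qquad \mathcal F=\{f:\|f-f_0\|_r\le\rho/2,\ \|f\|_\beta\le B\},$$
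where $\|f_0\|_\beta<B$. The functions in $U$ are assumed to be uniformly bounded away from $0$ and $1$. Interior points of $\mathcal F$ refer to the norm $\|\cdot\|_\beta$.

The player knows $\mathcal F$ and a functional $\psi:U\to\mathbb R$. After at most $t$ trials he announces $\hat\theta_t$. The instantaneous and cumulative losses are
$$l_t(f)=E_f(\hat\theta_t-\psi(f))^2,\qquad L_t(f)=\sum_{i\le t}l_i(f).$$
The following conditions involve a constant $A$, an integer $s\ge2$ and a real number $p\in[0,d]$. "Smooth" means $C^\infty$.

**Condition 1 (measure condition)** *For $g\in U$ there is a signed measure $\mu_g$ of total variation at most $A$ such that $D\psi(g)[h]=\mu_g(h)=\int h\,d\mu_g$ for $h\in C^r$. The map $g\mapsto\mu_g(h)$ is continuous on $U$ for each continuous $h$.*

**Condition 2 (tameness condition)** *The functional is of class $C^s$ on finite-dimensional affine families of smooth functions in $U$. For smooth $g\in U$, smooth $h_1,\dots,h_k$ and $2\le k\le s$,*
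$$|D^k\psi(g)[h_1,\dots,h_k]|\le A\Big(\sum_j\|h_j\|_{(k-1)r}\prod_{i\ne j}\|h_i\|_0+\|g\|_{kr}\prod_i\|h_i\|_0\Big).\tag{1}$$

**Condition 3 (dimension condition)** *For $g\in U$ and $\epsilon>0$, the union of the supports of $\mu_{g'}$ over $g'\in U$ with $\|g'-g\|_0\le\epsilon^r$ can be covered by $A(1+\epsilon^{-p})$ balls of radius $\epsilon$.*

The loss of $r$ derivatives in (1) allows a singular measure $\mu_g$ to move with $g$. Condition 3 always holds for $p=d$. It is analogous to the zooming dimension of bandit theory [15].

The following functionals satisfy the conditions for every $s$, when $f_0$ has the stated property and $\rho$ is small.

| Functional | $r$ | $p$ |
|---|---|---|
| A coordinate of the unique, interior, nondegenerate zero of the vector field $g-\frac12$, or such a crossing point of two curves | 1 | 0 |
| The maximum of $g$, attained at a unique interior point with nonsingular Hessian | 2 | 0 |
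| A coordinate of $y(1)$, where $\dot y=g(y)-\frac12$, $y(0)$ is given and the orbit is interior | 1 | 1 |
| The volume of $\{g>\frac12\}$, where $\partial g/\partial x_d>0$ and every vertical segment crosses the level $\frac12$ in its interior | 1 | $d-1$ |

To check this, differentiate the defining equation repeatedly. In the first two cases, each term of $D^k\psi$ is a bounded factor times a product of derivatives of $h_1,\dots,h_k$ and of copies of $D^rg$. By induction the orders of these derivatives sum to $q=(k-1)r$. In the last two cases one obtains integrals of such terms. The interpolation inequality $\|u\|_a\le C\|u\|_0^{1-a/q}\|u\|_q^{a/q}$ and the arithmetic-geometric mean inequality give (1). The measure $\mu_g$ is carried by the zero, the maximizer, the orbit or the surface, and this set moves by at most $C\|g'-g\|_0^{1/r}$.

Put $\sigma_f=\sqrt{f(1-f)}$ and define
$$V(f)=\sup\{D\psi(f)[h]^2:\ h\text{ smooth},\ |h|\le\sigma_f\}.$$
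By the Riesz theorem, $V(f)$ is finite exactly when the linear functional $D\psi(f)$ is a finite measure $\mu_f$. In that case
$$V(f)=\Big(\int\sigma_f\,d|\mu_f|\Big)^2.\tag{2}$$
For lob and pass curves crossing at $\theta$ with height $w$, this is $4w(1-w)/(f_P'(\theta)-f_L'(\theta))^2$.

The first theorem follows from a standard argument. It explains the role of Condition 1 and gives the valid form of the degeneracy argument.

**Theorem 1** *(a) Let $f$ be interior to $\mathcal F$, and let $u\mapsto\psi(f+uh)$ be $C^1$ near $0$ for each smooth $h$. For all strategies,*
$$\lim_{b\to\infty}\liminf_{t\to\infty}\ \sup_{g\in\mathcal F,\ \|g-f\|_0\le b/\sqrt t}t\,l_t(g)\ge V(f).$$
*Also $\liminf_t\sup_gL_t(g)/\log t\ge V(f)$, where $g$ ranges over any neighborhood of $f$.*

*(b) Assume Condition 1. Suppose that infinitely many interior points $f_j$ have mutually singular measures $\mu_{f_j}$ of total variation at least $c>0$. Then $t\sup_{\mathcal F}l_t\to\infty$ for every sequence of one-session strategies.*

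Proof: Along $f_u=f+uh$, the score is a sum of martingale differences. The Fisher information is therefore
$$I_t(u)=E\sum_{i\le t}h(x_i)^2/\sigma_{f_u}(x_i)^2.$$
For the prior density $u_0^{-1}\cos^2(\pi u/2u_0)$ on $[-u_0,u_0]$, the van Trees inequality [16] bounds the Bayes risk below by
$$\frac{(\text{prior mean of }d\psi(f_u)/du)^2}{\sup_uI_t(u)+\pi^2/u_0^2}.\tag{3}$$
If $|h|\le\sigma_f$, then $I_t(u)\le t(1+O(u_0))$. Taking $u_0=b/\sqrt t$ proves the first claim. Summing (3) over time with fixed $u_0$, and then letting $u_0\to0$, proves the second.

For (b), fix $k$. By singularity there are smooth $h_1,\dots,h_k$ with disjoint supports, $|h_j|\le1$ and $\mu_{f_j}(h_j)\ge c/2$. One support receives at most $t/k$ trials in expectation. Hence (3) gives $\liminf t\sup l_t\ge c'k$, with $c'>0$ independent of $k$. □

The exponent which decides whether (2) can be attained is
$$\alpha=\min\Big\{\frac{4\beta-2r}{4\beta+p},\ \ \frac{\beta+(s-1)\gamma}{2\beta+p},\ \ \frac{\beta^2}{r(2\beta+p)}\Big\}.\tag{4}$$
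The inequality $\alpha>1/2$ is equivalent to the one in the abstract. For $r\to0$ and $p=d$, the first two terms become the familiar exponents for quadratic and smooth functionals [17][12][13]. The third has no such counterpart. It arises because a fine detail of $f$ can enter $\psi$ with a coefficient which the data cannot determine.

**Theorem 2** *Let $0<r<\beta$, $s\ge2$ and $0<p\le d$. Take $X=[0,1]^d$, $f_0=1/2$, $\rho=1/4$ and $B=1$. There is a functional satisfying Conditions 1–3 such that, for all large $t$, every strategy has*
$$\sup_{\mathcal F}l_t\ge t^{-2\alpha}(\log t)^{-C}.$$

The proof is in Appendix B. For $p=0$ we always have $\alpha>1/2$.

## III Optimal strategy

The main theorem shows that both lower bounds are attained.

**Theorem 3** *Assume Conditions 1–3. There are strategies, with a number of sessions bounded independently of $t$, which have the following properties.*

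*(a) If $\alpha>1/2$, then for every $b>0$,*
$$t\,l_t(g)\le V(f)+o(1)$$
*uniformly over $f,g\in\mathcal F$ with $\|g-f\|_0\le b/\sqrt t$.*

*(b) If $\alpha\le1/2$, then $\sup_{\mathcal F}l_t\le t^{-2\alpha}(\log t)^C$ for large $t$.*

*If $\alpha>1/2$, there is also a single strategy, with no horizon and infinitely many sessions, for which $L_t(f)\le(V(f)+o(1))\log t$ for every $f\in\mathcal F$.*

No fixed number of sessions suffices in all dimensions.

**Theorem 4** *Let $\beta>1$, and let $X$ consist of $d$ cubes, so that $f$ is a vector field. Take $f_0(x)=\frac12+\frac14(x-x^\circ)$, with $x^\circ$ the center of the cube, and let $\rho$ be small. Let $\psi(f)$ be the first coordinate of the zero of $f-\frac12$. For fixed $M$ and large $t$, the minimax loss with $M$ sessions lies between $ct^{-2a_M}$ and $t^{-2a_M}(\log t)^C$, where*
$$a_M=\min\Big\{\frac12,\ \frac{\beta}{2\beta+d}\sum_{j=0}^{M-1}\Big(\frac{\beta d}{2\beta+d}\Big)^j\Big\}.$$

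The least $M$ with $a_M=1/2$ is asymptotic to $\log d/\log\beta$ as $d\to\infty$. The formal value at $\beta=1$, which never reaches $1/2$, occurs in batched convex optimization [18].

The strategy has two stages. The first discards the parts of $f$ which cannot affect $\psi$ and refines the rest. The second estimates a Taylor polynomial around the resulting pilot, following the general plan of [12]. Both use the following expansion, constructed in Appendix A.

**Lemma 1** *There are smooth functions $e_{\ell,i}$, called atoms of level $\ell\ge0$, and linear functionals $c_{\ell,i}$ with these properties.*

1. *For $f\in C^\beta$, $f=\sum c_{\ell,i}(f)e_{\ell,i}$ and $|c_{\ell,i}(f)|\le C\|f\|_\beta2^{-\beta\ell}$.*
2. *Each $c_{\ell,i}$ is a combination of at most $C$ point values with bounded weights.*
3. *A ball of radius $2^{-\ell}$ meets the supports of at most $C$ atoms of level $\ell$.*
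4. *For $q\ge0$, $\|\sum_iu_ie_{\ell,i}\|_q\le C_q2^{q\ell}\max_i|u_i|$.*

Thus at most $C$ trials give a bounded unbiased estimate of a coefficient. We call this a *probe*.

Choose $m=2^n$ of order $t/(\log t)^{s+5}$ such that $\ell_0=n/(2\beta+p)$ is an integer. Define
$$a_0=0,\qquad a_j=\min\Big\{\frac\beta{2\beta+p},\ \frac{\beta(1+(d-p)a_{j-1}/r)}{2\beta+d}\Big\},\qquad\lambda_j=\frac{a_jn}\beta.\tag{5}$$
If $p<d$, the affine map in (5) lies strictly above the identity on $[0,\beta/(2\beta+p)]$, because $\beta>r$. Hence $\lambda_J=\ell_0$ for some $J$ independent of $t$. If $p=d$, take $J=1$.

For a coefficient array $c$, write $g_c=\sum c_{\ell,i}e_{\ell,i}$. A *box* $Q$ is a product of closed intervals, one for each coefficient. Let $K(Q)$ be the closure of the union of the supports of $\mu_{g_c}$, $c\in Q$.

**The first stage.** Start with intervals $[-C2^{-\beta\ell},C2^{-\beta\ell}]$ containing the coefficients of all $f\in\mathcal F$. All indices are initially *live*. Session $j=1,\dots,J$ has two steps.

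1. Put $w_j=2^{-\beta\lambda_j}/(\lambda_j+1)$. Estimate each live coefficient of level at most $\lambda_j$ by the mean of $\lceil Cw_j^{-2}\log t\rceil$ probes. Intersect its interval with the interval of radius $w_j$ about the estimate. Call the resulting box $Q_j'$.
2. *Freeze* every live index whose atom vanishes on $K(Q_j')$: replace its interval by the point of that interval nearest to $0$. Call the resulting box $Q_j$.

The data *cover* $f$ if every estimate made so far is at distance less than its $w_j$ from the corresponding coefficient of $f$. If, after step 1, they cover no member of $\mathcal F$, stop and announce $\psi(f_0)$.

**The second stage.** Choose $a\in(1/2,\alpha)$ if $\alpha>1/2$, and $a=\alpha$ otherwise. Put
$$L=\lfloor an/\beta\rfloor,\qquad\delta=2^{-\beta\ell_0},\qquad\eta=\delta2^{rL}.$$
By (4), $L\ge\ell_0$ and $\eta\le1$. If $\alpha>1/2$, then $\eta$ is bounded by a negative power of $m$.

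Let $\hat c\in Q_J$ have each coordinate nearest to $0$. The pilot $\hat g=g_{\hat c}$ has no terms above level $\ell_0$.

Divide the live indices into blocks. Block $\ell_0$ contains all those of level at most $\ell_0$, and block $\ell>\ell_0$ contains those of level $\ell$. Let $\mathcal E_\ell$ consist of the combinations of atoms in block $\ell$ with coefficients bounded by $1$, or by $1/(\ell_0+1)$ when $\ell=\ell_0$. Then
$$\|e\|_q\le C_q2^{q\ell}\qquad(e\in\mathcal E_\ell).\tag{6}$$
Let $h_\ell$ be the part of $g_{c(f)-\hat c}$ in block $\ell$.

Choose a signed measure $\nu$ on $K(Q_J)$ which minimizes $Z=\int\sigma_{\hat g}\,d|\nu|$ subject to
$$|(\nu-\mu_{\hat g})(e)|\le C_1\eta\qquad(e\in\mathcal E_\ell,\ \ell_0\le\ell\le L).\tag{7}$$
The constant $C_1$ is fixed in Section IV. The measure $\mu_{\hat g}$ is feasible, and a minimizer exists by weak compactness. We minimize because the total variation of $\mu_{\hat g}$ need not converge to that of $\mu_f$.

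Spend $t-\lceil t/\log t\rceil$ trials at independent points with law $\sigma_{\hat g}|\nu|/Z$. Let $\bar Y$ be the average of
$$Y=Z\,\frac{d\nu}{d|\nu|}(x)\,\frac{z-\hat g(x)}{\sigma_{\hat g}(x)},$$
with $\bar Y=0$ if $Z=0$. The estimate is obtained from
$$\psi(\hat g)+\bar Y+\sum_{\ell=\ell_0}^L(\mu_{\hat g}-\nu)(h_\ell)+\sum_{k=2}^{s-1}\frac1{k!}\sum_{\ell_0\le\ell_1,\dots,\ell_k\le L}D^k\psi(\hat g)[h_{\ell_1},\dots,h_{\ell_k}].\tag{8}$$
Each term of the sums is a known multilinear form in unknown coefficients. It is estimated by Lemma 3 below, or by zero, according to the rule in Section IV. These estimations run in parallel. If they and the first stage would together exceed $t/\log t$ trials, announce $\psi(f_0)$. Otherwise truncate the result to $[\inf_U\psi-1,\sup_U\psi+1]$, which is bounded by Condition 1.

## IV Analysis of the strategy

We write $u\lesssim v$ for $u\le C(\log t)^Cv$, and take $t$ large. The first lemma shows that freezing changes neither the parameter nor its derivative.

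**Lemma 2** *Suppose that the first $j$ sessions cover $f\in\mathcal F$.*

1. *The functions of $Q_j'$ lie in $U$ and have diameter at most $C2^{-\beta\lambda_j}$ in the supremum norm.*
2. *Some $c\in Q_j$ agrees with $c(f)$ at all live indices and satisfies $\psi(g_c)=\psi(f)$, $\mu_{g_c}=\mu_f$, and $g_c=f$ on $K(Q_j)$.*
3. *At most $C2^{p\ell+(d-p)(\ell-\beta\lambda_j/r)_+}$ indices of level $\ell$ remain live.*

Proof: The diameter bound follows from Lemma 1. The box $Q_1'$ contains $c(f)$ and has $C^r$ diameter at most $C2^{-\gamma\lambda_1}<\rho/2$. The boxes are nested, so the first claim follows.

We prove the second by induction, starting from $c(f)$. The preceding array $c$ lies in $Q'_j$. Let $c'$ be obtained by freezing. Then $g_{c'}-g_c$ vanishes on $K(Q_j')$. Integrating Condition 1 along the segment gives $\psi(g_{c'})=\psi(g_c)$.

Live intervals have positive length, since covering is defined by a strict inequality. For a live atom $e$, the same argument therefore gives $\psi(g_{c'}+ue)=\psi(g_c+ue)$ for small $u$ of a suitable sign. Hence $\mu_{g_{c'}}(e)=\mu_{g_c}(e)$. Both measures annihilate the frozen atoms. The atoms span a dense subspace of $C(X)$, so the measures are equal. Finally, $g_{c'}-f$ is a sum of multiples of frozen atoms, which vanish on $K(Q_j)$.

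For the last claim, put $k=\min(\ell,\beta\lambda_j/r)$. By Condition 3, $K(Q_j')$ is covered by $C2^{pk}$ balls of radius $C2^{-k}$. Each meets at most $C2^{d(\ell-k)}$ supports of level $\ell$. □

By (5) and the last claim, the first stage uses $O(m\log^4t)$ trials. Hoeffding's inequality shows that, with probability $1-O(t^{-2})$, every estimate is within $w_j/2$ of its true value. Since $w_j\sqrt t\to\infty$, the data then cover the true function and every member of $\mathcal F$ within $b/\sqrt t$ of it.

The next lemma handles the sums in (8). Its proof is in Appendix A. Sampling methods for multilinear forms were studied in quantum query complexity [19][20]. Here we need noisy observations and blocks of unequal sizes.

**Lemma 3** *Let $T$ be a known $k$-linear form on $\prod_j\mathbb R^{N_j}$, bounded by $1$ on the product of the cubes $[-1,1]^{N_j}$. Let $w^j\in[-1,1]^{N_j}$ be unknown. Suppose that probes of $w_i^j$ are independent and unbiased, with second moment at most $v_j$. Then $T(w^1,\dots,w^k)$ can be estimated in $2^k$ sessions with mean squared error at most*
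$$C_k\max_{\emptyset\ne S\subset\{1,\dots,k\}}B_S,\qquad B_S=\frac{\prod_{j\in S}(N_jv_j/m)}{\max_{j\in S}N_j}.$$
*The number of probes is stochastically dominated by a Poisson variable of mean $C_km$.*

There are $O(\log^{s-1}t)$ forms in (8). The allowance of $t/\log t$ trials is therefore exceeded with probability $O(t^{-2})$.

**Proof of Theorem 3.** Let $f$ be the true function, and condition on a first stage which covers it. Let $\tilde f=g_c$ be given by Lemma 2 for $j=J$. Then
$$\tilde f=\hat g+\sum_{\ell\ge\ell_0}h_\ell,\qquad h_\ell\in C2^{-\beta\ell}\mathcal E_\ell.$$
All partial sums come from $Q_J$. A function $g$ of $Q_J$ with no terms above level $q$ satisfies
$$\|g\|_{kr}\le C\sum_{\ell\le q}2^{(kr-\beta)\ell}\le C2^{(k-1)rq}.\tag{9}$$

*The Taylor remainder.* Put $h=\sum_{\ell=\ell_0}^Lh_\ell$, so that $\|h\|_0\le C\delta$. Condition 1 gives
$$|\psi(f)-\psi(\hat g+h)|=|\psi(\tilde f)-\psi(\hat g+h)|\le C2^{-\beta L}.$$
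By (1), (6) and (9), the Taylor polynomial of degree $s-1$ at $\hat g$ differs from $\psi(\hat g+h)$ by at most
$$C\sum_{\ell=\ell_0}^L2^{-\beta\ell}(\delta2^{r\ell})^{s-1}+C\sum_{\ell=0}^L2^{-\beta\ell}(\delta2^{r\ell})^s.$$
The largest term of each sum is at an endpoint. Since $\eta\le1$, the total is
$$\lesssim2^{-(\beta+(s-1)\gamma)\ell_0}+2^{-\beta L}\lesssim m^{-a}.\tag{10}$$

*The linear terms.* Let $e\in\mathcal E_\ell$ with $\ell\le L$. By (1) with $k=2$, adding $h_q$ to the preceding partial sum changes $\mu_g(e)$ by at most $C(2^{-\gamma q}+2^{rL-\beta q})$. Sum over $q\ge\ell_0$, and use continuity and $\mu_{\tilde f}=\mu_f$. This gives
$$|(\mu_f-\mu_{\hat g})(e)|\le C_1\eta,$$
which fixes $C_1$. Thus $\mu_f$ is feasible in (7).

On $K(Q_J)$ we have $f=\tilde f$ and $|f-\hat g|\le C\delta$. Consequently
$$Z\le(1+C\delta)\sqrt{V(f)},\qquad EY=\nu(\tilde f-\hat g),\qquad EY^2\le(1+C\delta)Z^2.\tag{11}$$
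The first inequality holds for every covered member of $\mathcal F$, whether or not it is the true function. Also $Y$ is bounded, and $|\nu(\tilde f-\hat g)-\nu(h)|\le C2^{-\beta L}$.

Normalize the coordinates of $h_\ell$ to lie in $[-1,1]$. Since $L\le\beta\ell_0/r$, Lemma 2 bounds the block size and the second moment of a probe by
$$N\lesssim2^{p\ell},\qquad v\lesssim2^{2\beta\ell}.\tag{12}$$
By (7), the form $(\mu_{\hat g}-\nu)(h_\ell)$ is bounded by $C\eta2^{-\beta\ell}$ on the unit cube. Lemma 3 estimates it with mean squared error $\lesssim\eta^2/m$.

*The higher terms.* Consider a form in (8) with $k\ge2$ and $\ell_1\le\dots\le\ell_k$. By (1), (6) and (9), it is bounded on the unit cubes by $C\Lambda$, where
$$\Lambda=2^{-\beta\ell_k}\prod_{i<k}2^{r\ell_k-\beta\ell_i}.$$
Each factor of the product is at most $\eta$.

For a set $S$ of $j$ indices, let $y$ be its highest level and $x$ the mean of its other levels. The quantity $B_S$ is nondecreasing in each block size, so (12) gives
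$$B_S\lesssim\bar B_S=2^{(j-1)(2\beta+p)(x-\ell_0)+2\beta y-n},$$
where the term containing $x$ is absent for $j=1$. We use Lemma 3 if all $\bar B_S\le1$, and estimate the form by zero otherwise. The mean squared error is $\lesssim\max_S\Lambda^2\min(1,\bar B_S)$. We claim that
$$\Lambda^2\min(1,\bar B_S)\le C(\eta^2/m+m^{-2a}).\tag{13}$$

For $j=1$, this follows from $\Lambda\le\eta2^{-\beta y}$. For $j\ge2$, put
$$\Lambda_j(x,y)=2^{-\beta y+(j-1)(ry-\beta x)}.$$
If $k\in S$, dropping factors gives $\Lambda\le\Lambda_j$. Otherwise $\Lambda\le2^{-\beta z}\prod_{i\in S}2^{rz-\beta\ell_i}$ with $z=\ell_k\in[y,L]$. This bound is monotone in $z$, so $\Lambda\le\max(\Lambda_j,2^{-\beta L})$.

It remains to bound $\Lambda_j^2\min(1,\bar B_S)$ on the triangle $\ell_0\le x\le y\le L$. Its logarithm is the minimum of two affine functions, so its maximum is attained on an edge.

- On $y=L$, we have $\Lambda_j\le2^{-\beta L}$.
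- On $x=\ell_0$, we have $\Lambda_j^2\bar B_S\le\eta^2/m$.
- On $x=y$, the quantity $\Lambda_j^2$ decreases, while $\log_2(\Lambda_j^2\bar B_S)$ has positive slope $(j-1)(p+2r)$. The two bounds meet at $y=n/(2\beta+p-p/j)$.

At that meeting point their value is $m^{-2\alpha_j}$, where
$$\alpha_j=\frac{\beta+(j-1)\gamma}{2\beta+p-p/j}.$$
If $(j-1)r\ge\beta$, then $\alpha_j\ge\beta^2/(r(2\beta+p))\ge\alpha$. Otherwise $\gamma>\beta(j-2)/(j-1)$, and
$$\frac{\beta+(j-1)\gamma}{\beta+\gamma}\ge\frac{(j-1)^2}{2j-3}\ge\frac{2(j-1)}j\ge\frac{2\beta+p-p/j}{2\beta+p/2}.$$
The middle inequality is equivalent to $(j-2)(j-3)\ge0$. Thus $\alpha_j\ge\alpha_2\ge\alpha$, and (13) is proved.

*The total error.* Put $W=\bar Y-\nu(\tilde f-\hat g)$ when the first stage covers the true function, and $W=0$ otherwise. Then $EW=0$ and $EW^4=O(t^{-2})$. The preceding bounds give
$$\hat\theta_t-\psi(f)=W+R,\qquad ER^2\lesssim\eta^2/m+m^{-2a}+t^{-2}.\tag{14}$$
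The exceptional events contribute $O(t^{-2})$. Truncation preserves (14): it acts only when $|W+R|>1$, and its squared effect is then at most $4R^2+16W^4$.

Equations (11) and (14) prove (b). If $\alpha>1/2$, then $ER^2=O(t^{-1-2c})$ for some $c\in(0,1/2)$. The bound on $Z$ holds for every covered function, including all those within $b/\sqrt t$ of the truth. This proves (a).

For the last assertion, run the strategy independently on successive periods of lengths $T_j=j^\kappa$, with an integer $\kappa>1/(2c)$. Announce the average of the completed estimates, weighted by their lengths. At time $t_j=\sum_{i\le j}T_i$, its variance is at most $(V(f)+o(1))/t_j$. By (14) its bias is at most
$$\frac C{t_j}\sum_{i\le j}T_i^{1/2-c}=O(j^{-\kappa(1/2+c)})=o(t_j^{-1/2}).$$
Since $t_{j+1}/t_j\to1$, summation over time gives the assertion. □

**Proof of the upper bound in Theorem 4.** Stop the first stage after $M$ sessions and announce $\psi(g_c)$ for any $c\in Q_M$. By Lemma 2 and Condition 1, the error is $O(m^{-a_M})$ with probability $1-O(t^{-2})$. For $r=1$ and $p=0$, recursion (5) has the stated solution. The lower bound is proved in Appendix C. □

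## V Conclusion

For functionals satisfying Conditions 1–3, free sequential design replaces the degenerate information bound by (2). This bound is attained when $\alpha>1/2$, and the cumulative squared error is then logarithmic with the locally optimal constant. When $\alpha<1/2$, some functional with bounded $V$ has minimax exponent exactly $\alpha$. Particular functionals in the class may be easier.

Three questions remain. We have not decided efficiency at $\alpha=1/2$. We have found the exponent for each number of sessions only for the zero of a vector field. The theory also needs to be extended to trials which have a cost or whose position can move only slowly.

## Appendices

### A

**Proof of Lemma 1.** Work on one cube. Let $\chi_{\ell,v}$ be a smooth partition of unity indexed by the dyadic cells $v$ of side $2^{-\ell}$. Choose it supported within $C2^{-\ell}$ of $v$, with derivatives of order $q$ bounded by $C_q2^{q\ell}$.

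Let $P_{\ell,v}f$ be the tensor-product interpolant of degree $\lceil\beta\rceil$ in each variable on an equispaced grid in $v$. It reproduces the Taylor polynomial of $f$. Hence it is within $C\|f\|_\beta2^{-\beta\ell}$ of $f$ at distance $O(2^{-\ell})$ from $v$. The functions $S_\ell f=\sum_v\chi_{\ell,v}P_{\ell,v}f$ converge uniformly to $f$, and
$$S_\ell f-S_{\ell-1}f=\sum_{v,v'}\chi_{\ell,v}\chi_{\ell-1,v'}(P_{\ell,v}f-P_{\ell-1,v'}f).$$
Only pairs with overlapping supports occur. Expand each polynomial difference in the Lagrange basis of $v$. Take the basis polynomials times the two cutoffs as atoms, and the nodal values of the difference as coefficients. Expand $S_0f$ in the same way. The four properties follow by scaling, with interpolation for noninteger $q$. □

**Proof of Lemma 3.** An allocation is a positive array $\tau=(\tau_i^j)$. In a session with this allocation, probe $w_i^j$ a Poisson number of times with mean $\tau_i^j$, and divide the sum by $\tau_i^j$. The resulting $y_i^j$ are independent, with means $w_i^j$ and variances at most $v_j/\tau_i^j$.

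Let $T_S$ be the form obtained by substituting $w^j$ for all $j\notin S$. Let $\hat T_S$ be obtained by substituting $y^j$ instead. For a form $G$ in the blocks of $S$, define
$$|G|_\tau^2=\sum_{(i_j)_{j\in S}}G_{(i_j)}^2\prod_{j\in S}\frac{v_j}{\tau^j_{i_j}}.$$
Distinct products of the centered variables are orthogonal. Therefore, conditionally on $\tau$,
$$E|\hat T_S-T_S|_\tau^2\le\sum_{S'\supsetneq S}|T_{S'}|_\tau^2.\tag{15}$$

Start with $\tau_i^j=m/N_j$, and treat the nonempty sets $S$ in order of decreasing size. For each, run one session. Project $\hat T_S$, in the norm $|\cdot|_\tau$, onto the convex set of forms bounded by $1$ on the unit cubes. This set contains $T_S$. The projection $G$ is thus no farther from $T_S$ than $\hat T_S$ is.

Take $j\in S$ with largest $N_j$. Let $G_i$ be the slice of $G$ at index $i$ in that block, and let $b_i$ be the Euclidean norm of its coefficients. The multilinear Khintchine inequality gives $b_i\le C_kE|G_i(\varepsilon)|$ for independent random signs $\varepsilon$. Boundedness of $G$ gives $\sum_i|G_i(\varepsilon)|\le1$. Hence $\sum_ib_i\le C_k$, which is Littlewood's mixed-norm inequality.

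Add $mb_i$ to $\tau_i^j$, and call the new allocation $\tau'$. Then
$$|G|_{\tau'}^2\le\frac{v_j}m\sum_ib_i\prod_{j'\in S\setminus\{j\}}\frac{N_{j'}v_{j'}}m\le C_kB_S.$$
Increasing an allocation decreases all the norms. Thus (15) gives
$$E|T_S|_{\tau'}^2\le2C_kB_S+2\sum_{S'\supsetneq S}E|T_{S'}|_\tau^2.$$
By induction, the final allocation satisfies $E|T_S|_\tau^2\le C_k\max_{S'}B_{S'}$ for every nonempty $S$. Run one more session and announce $\hat T_\emptyset$. Inequality (15) bounds its error. Every allocation has total mass at most $C_km$, which bounds the number of probes. □

### B

This appendix proves Theorem 2.

*The functional.* For large $\ell$, choose a power of two $N\asymp2^{p\ell}\ell^{-2d}$, and put $\zeta=2^{-\beta\ell}/\ell$. Take a cube $X_\ell$ made of between $3N+1$ and $CN$ cells of side $2^{-\ell}$. Its side is $O(\ell^{-2}2^{-(1-p/d)\ell})$. For all sufficiently large $\ell$, these cubes can be placed consecutively in a row inside $X$.

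Let $\kappa=\lceil sr\rceil$, and let $\mathbf e_1$ be the first unit vector. For a cell with center $x$ and a scale $\omega\le2^{-\ell}$, define
$$\Delta(g)=\sum_{j=0}^\kappa(-1)^j\binom\kappa j\,g\Big(x+\frac{j\omega}{4\kappa}\mathbf e_1\Big).$$
Then $|\Delta(g)|\le C\omega^q\|g\|_q$ for $0\le q\le sr$. Attach to the cell a rescaled smooth bump $0\le\phi\le1$, with $\phi(x)=1$ and support within $\omega/(8\kappa)$ of $x$. Thus $\Delta(\phi)=1$.

Using $3N$ cells at scale $2^{-\ell}$, form three vectors of differences $u(g),v(g),v'(g)\in\mathbb R^N$. In one more cell use the scale $\zeta^{1/r}$, and call its difference and bump $\Delta_*$ and $\phi_*$.

The binary entropy of $1/10$ is less than $1/2$. By the Gilbert–Varshamov count, there is a binary linear code $\mathcal C_0$ of length $N$ and dimension $N/2$ whose distance and dual distance exceed $N/10$. There is also a coset $\mathcal C_1$ at distance greater than $N/10$ from it. Write their words as sign vectors. On either set, any $N/10$ or fewer coordinates of a uniform word are independent uniform signs.

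Put $\Phi(y)=\sum_{w\in\mathcal C_1}\chi(|y-w|^2/N)$, where $\chi$ is smooth, $\chi(0)=1$ and $\chi=0$ on $[1/10,\infty)$. The summands have disjoint supports. Hence $\Phi=i$ on $\mathcal C_i$, and each derivative of $\Phi$ is bounded in the maximum norm uniformly in $N$.

Let $H$ be an orthogonal Hadamard matrix, with entries $\pm N^{-1/2}$. Define $\psi=\sum_\ell\ell^{-2}\psi_\ell$, where
$$\psi_\ell(g)=\big(\zeta(\zeta2^{r\ell})^{s-1}+\Delta_*(g)\big)\,\Phi(u(g)/\zeta)+\frac{2^{r\ell}}N\,v(g)^{\mathsf T}Hv'(g).$$
Each $\psi_\ell$ is uniformly bounded on $U$ and satisfies (1) uniformly for $1\le k\le s$:

- For the constant multiple of $\Phi$, use $|u(h_1)|_\infty\le C2^{-(k-1)r\ell}\|h_1\|_{(k-1)r}$ and $(\zeta2^{r\ell})^{s-k}\le1$.
- For $\Delta_*\Phi$, use the product rule with $|\Delta_*(h)|\le C\zeta^{k-1}\|h\|_{(k-1)r}$ and $|\Delta_*(g)|\le C\zeta^k\|g\|_{kr}$.
- For the quadratic term, use $2^{r\ell}N^{-1}|v(h)^{\mathsf T}Hv'(h')|\le C\|h\|_r\|h'\|_0$ and the symmetric bound.

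Conditions 1 and 2 follow by summation.

All the measures $\mu_g$ are carried by the closure of the set of evaluation points. Those in $X_\ell$ can be covered by $C(1+N2^{-p\ell}\epsilon^{-p})$ balls of radius $\epsilon$. Indeed, count points if $\epsilon\le2^{-\ell}$, and cover the cube otherwise. If $p<d$, all but $O(1+|\log\epsilon|)$ of the cubes lie within $\epsilon$ of their limit point. Summing proves Condition 3. For $p=d$ it is automatic.

*The second and third exponents.* Take
$$f=\tfrac12+\zeta\sum_iw_i\phi_i+\ell^{-1}\zeta^{\beta/r}\phi_*,$$
where the sum is over the cells of $u$, and $w$ is uniform on $\mathcal C_0$ or on $\mathcal C_1$. These functions belong to $\mathcal F$. The two values of $\psi$ differ by
$$\ell^{-2}\big(\zeta(\zeta2^{r\ell})^{s-1}+\ell^{-1}\zeta^{\beta/r}\big).\tag{16}$$

A trial at $x$ in cell $i$ can be simulated from one random sign $\xi$ of mean $2\zeta w_i$: return $1$ with probability $(1+\phi_i(x)\xi)/2$. For small $c_1$, the laws of the first $n_0=\lfloor c_1\zeta^{-2}\rfloor$ such signs under $w_i=\pm1$ are within $1/200$ in total variation, by Pinsker's inequality. They can therefore be generated by a procedure which reads $w_i$ with probability $1/200$. Read $w_i$ also if more than $n_0$ signs are requested.

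If $t\zeta^2\le c_2N$ with $c_2$ small, the expected number of coordinates read is at most $N/200+t/n_0\le N/100$. With probability at least $9/10$, no more than $N/10$ are read. Until that number is exceeded, the simulation has the same law under both priors. The laws of the data are thus within $1/10$ in total variation.

The maximal loss is consequently at least a constant times the square of (16). For the least admissible $\ell$, the number $2^\ell$ equals $t^{1/(2\beta+p)}$ up to logarithmic factors. This gives the last two exponents in (4).

*The first exponent.* We use the Forrelation distributions and a martingale argument in the spirit of [19]. A lower bound for noisy Boolean queries appears in [21]. We prove the version needed here.

Put $\tilde H=\begin{pmatrix}0&H\\H^{\mathsf T}&0\end{pmatrix}$. Let $y=(y',y'')\in\mathbb R^{2N}$ be centered Gaussian, with covariance $I$ under $P_0$ and $I+\tilde H$ under $P_1$. For a standard normal $\xi$, put
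$$\Omega(z)=E\,\mathrm{sign}(z+\xi)=\sqrt{2/\pi}\,z+O(|z|^3).$$
On the cells of $v$ and $v'$, take $f=\frac12+\frac12\sum_i\Omega(\zeta y_i)\phi_i$.

With probability tending to $1$, $\max_i|y_i|\le C\sqrt\ell$, so that $f\in\mathcal F$. The quadratic term of $\psi_\ell$ is then
$$(2\pi)^{-1}2^{r\ell}\zeta^2\big(N^{-1}y'^{\mathsf T}Hy''+o(1)\big).$$
The bracket tends in probability to $0$ under $P_0$ and to $1$ under $P_1$. All other terms of $\psi$ are constant.

A trial can be simulated from the sign of an observation $\zeta y_i+\xi$. Give the player $t$ of these Gaussian observations, and suppose that $q=t\zeta^2\le\sqrt N/\ell$. If coordinate $i$ is observed $n_i$ times, put $\pi_i=n_i\zeta^2/(1+n_i\zeta^2)$. Then $\sum\pi_i\le q$. Let $\bar y$ be the posterior mean under $P_0$, and put
$$\Pi=\mathrm{diag}(\pi_i),\qquad\Gamma=\Pi^{1/2}\tilde H\Pi^{1/2},\qquad w=\Pi^{-1/2}\bar y,$$
with $w_i=0$ if $n_i=0$. We have $\mathrm{tr}\,\Gamma=0$ and $\|\Gamma\|\le q/\sqrt N\le1/2$.

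The design probabilities cancel from the likelihood ratio. It is therefore the ratio of the densities of $N(0,I)$ and $N(0,I+\Gamma)$ at $w$, and
$$\begin{aligned}\log\frac{dP_0}{dP_1}&=\tfrac12\log\det(I+\Gamma)-\tfrac12w^{\mathsf T}\Gamma w+\tfrac12w^{\mathsf T}\Gamma(I+\Gamma)^{-1}\Gamma w\\&\le-\tfrac12\bar y^{\mathsf T}\tilde H\bar y+q\max_i(\tilde H\bar y)_i^2.\end{aligned}$$
Under $P_0$ the posterior covariance is diagonal, and $\tilde H$ has zero diagonal. Hence $E\bar y^{\mathsf T}\tilde H\bar y=Ey^{\mathsf T}\tilde Hy=0$.

Each $(\tilde H\bar y)_i$ is a martingale with conditionally Gaussian increments of variance at most $\zeta^2/N$. Therefore $E\max_i(\tilde H\bar y)_i^2\le C(q/N)\log N$. The Kullback–Leibler divergence is at most $Cq^2\log N/N=o(1)$.

The maximal loss is thus at least $c(\ell^{-2}2^{r\ell}\zeta^2)^2$. For the least admissible $\ell$, the number $2^\ell$ equals $t^{2/(4\beta+p)}$ up to logarithmic factors. This gives the first exponent in (4). □

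### C

This appendix proves the lower bound of Theorem 4 by nested packings, as in [18]. If $a_M=1/2$, Theorem 1 applies.

Otherwise put $\delta_j=\kappa_jt^{-a_j}$ and $b_j=t^{-a_j/\beta}$, where $\kappa_0,\kappa_1,\dots$ are small constants chosen successively. The inequality $a_{j+1}<1/2$ implies $a_j<1/(2\beta)$, so $b_{j+1}=o(\delta_j)$ for $j<M$. Also $\delta_j=o(b_j)$ for $j\ge1$.

Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. For points with $y_{-1}=x^\circ$ and $|y_j-y_{j-1}|\le\delta_j$, define
$$f(x)=\frac12+\frac14\Big[x-y_0-\sum_{j=1}^M(y_j-y_{j-1})\,\chi\Big(\frac{x-y_{j-1}}{b_j}\Big)\Big].$$
Then $\|f-f_0\|_\beta\le C\sum\kappa_j$, so $f\in\mathcal F$. The zero of $f-\frac12$ is $y_M$. Two such functions with the same $y_0,\dots,y_j$ differ by at most $C\delta_{j+1}$, and only within distance $b_{j+1}$ of $y_j$.

Fix a strategy, and put $\epsilon=2^{-M-3}$. We choose $y_0,\dots,y_{j-1}$ inductively so that, under any two continuations, the laws of the first $j$ sessions are within $\epsilon_j=4\epsilon(2^j-1)$ in total variation. For $j=0$ there is nothing to prove.

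For the next step, fix a reference continuation. There are $N_j\ge c(\delta_j/b_{j+1})^d$ candidates for $y_j$ whose balls of radius $b_{j+1}$ are disjoint. Choose one whose ball receives, in the first $j+1$ sessions, at most $t/N_j$ trials in expectation under the reference.

The positions of these trials depend only on the first $j$ sessions and on the randomization. Under any continuation, the probability of more than $t/(N_j\epsilon)$ trials in the ball is therefore at most $\epsilon+\epsilon_j$.

Stop the experiment just before this count is exceeded. For two continuations of $y_0,\dots,y_j$, the stopped laws have Kullback–Leibler divergence at most
$$\frac{Ct\delta_{j+1}^2}{N_j\epsilon}\le\frac{C\kappa_{j+1}^2}{\kappa_j^d\,\epsilon},$$
since $(2\beta+d)a_{j+1}/\beta=1+da_j$. For small $\kappa_{j+1}$, their total variation is at most $\epsilon$. The unstopped laws are then within $\epsilon+2(\epsilon+\epsilon_j)\le\epsilon_{j+1}$, which completes the induction.

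Finally take $y_M=y_{M-1}\pm\delta_M\mathbf e_1$. The two laws are within $1/2$ in total variation, and the parameters differ by $2\delta_M$. The maximal loss is at least $c\delta_M^2$. □

## References

[1] N. Abe and J. Takeuchi, "The 'lob-pass' problem and an on-line learning model of rational choice," *Proc. COLT*, 1993.

[2] K. Hiraoka and S. Amari, "Optimal strategy under unknown stochastic environment — nonparametric lob-pass problem," Technical Report METR 95-02, University of Tokyo; journal version in *Algorithmica*, 1998.

[3] G. Chamberlain, "Asymptotic efficiency in semi-parametric models with censoring," *J. Econometrics*, vol. 32, 1986.

[4] S. Khan and E. Tamer, "Irregular identification, support conditions, and inverse weight estimation," *Econometrica*, vol. 78, 2010.

[5] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

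[6] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[7] R. Tang, M. Banerjee and G. Michailidis, "A two-stage hybrid procedure for estimating an inverse regression function," *Ann. Statist.*, vol. 39, 2011.

[8] E. Belitser, S. Ghosal and H. van Zanten, "Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function," *Ann. Statist.*, vol. 40, 2012.

[9] R. Z. Khas'minskii, "On nonparametric estimation of a linear functional of the regression function in observation planning," *Problems Inform. Transmission*, vol. 22, 1986.

[10] Yu. I. Pastukhova and R. Z. Khas'minskii, "Estimation of a nonlinear functional from the regression function with the possibility of the regressor's design," *Probl. Control Inform. Theory*, vol. 18, 1989.

[11] J. Li and D. Simchi-Levi, "Semiparametric efficiency in sequential experiments: characterization and design via average propensity," arXiv:2606.31190.

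[12] I. A. Ibragimov, A. S. Nemirovskii and R. Z. Khas'minskii, "Some problems on nonparametric estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 31, 1986.

[13] V. Koltchinskii and M. Zhilova, "Efficient estimation of smooth functionals in Gaussian shift models," arXiv:1810.02767.

[14] R. S. Hamilton, "The inverse function theorem of Nash and Moser," *Bull. Amer. Math. Soc.*, vol. 7, 1982.

[15] R. Kleinberg, A. Slivkins and E. Upfal, "Bandits and experts in metric spaces," arXiv:1312.1277.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[17] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, vol. 50, 1988.

[18] J. Duchi, F. Ruan and C. Yun, "Minimax bounds on stochastic batched convex optimization," *Proc. COLT*, 2018.

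[19] S. Aaronson and A. Ambainis, "Forrelation: a problem that optimally separates quantum from classical computing," arXiv:1411.5729.

[20] S. Bravyi, D. Gosset, D. Grier and L. Schaeffer, "Classical algorithms for Forrelation," arXiv:2102.06963.

[21] U. Girish, A. Tal and K. Wu, "Fourier growth of parity decision trees," *Proc. Computational Complexity Conference*, 2021.
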